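# Uniqueness on the Poisson Tree Implies Rapid Mixing on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the single-site Glauber dynamics for a spin system on $G(n,d/n)$ with $d$ constant. Statistical physics predicts rapid mixing whenever the system has a unique Gibbs measure on the local limit of the graph, the Poisson($d$) Galton–Watson tree. Earlier results treat particular models, and most need $d$ to be large or use the threshold of a regular tree. We prove the prediction, away from criticality, for every $d>0$. It holds for all systems with soft constraints, for hard-core type systems, and for proper $k$-colorings with $k\ge4$. If the expected influence of the worst boundary condition on the root decays exponentially, then the relaxation time is $n^{1+o(1)}$ and the mixing time is at most $n^{2+o(1)}$. For colorings and Potts models the conclusion holds at every $d$ below the exact uniqueness threshold. Neither strong spatial mixing nor monotonicity is assumed.

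## 1 Introduction

A basic question about sampling on random graphs is whether the phase transitions of an infinite tree govern the running time of natural algorithms. This paper concerns the first such transition, the loss of uniqueness.

A *spin system* consists of positive weights $\phi(c)$, $c\in[k]$, and a symmetric nonnegative $k\times k$ matrix $\psi$. Its Gibbs distribution on $G=(V,E)$ is
$$\mu(\sigma)\propto\prod_{v\in V}\phi(\sigma_v)\prod_{uv\in E}\psi(\sigma_u,\sigma_v).$$
We call the system *admissible* if it is of one of the following types.

- **(A1)** All entries of $\psi$ are positive. Ising and Potts models with any external field are examples.
- **(A2)** Spin 1 is vacant: $\psi(1,c)>0$ and $\psi(1,c)\ge\psi(c',c)$ for all $c,c'$. The hard-core and Widom–Rowlinson models are examples.
- **(A3)** $\mu$ is uniform on proper $k$-colorings, with $k\ge4$.

Each step of the Glauber dynamics resamples the spin of a random vertex given all other spins. Its *relaxation time* is the inverse spectral gap. Its *mixing time* is the number of steps needed to come within variation distance $1/4$ of $\mu$ from every initial state.

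Let $\mathbb T$ be the Poisson($d$) Galton–Watson tree. Let $I_r$ be the largest variation distance between the root marginals under two feasible boundary conditions at depth $r$. The sequence $I_r$ is nonincreasing, and *uniqueness* means $\mathbb E I_r\to0$.

Efthymiou, Hayes, Štefankovič and Vigoda [14] record the conjecture, which they attribute to [17], that the dynamics on $G(n,d/n)$ is rapidly mixing in the uniqueness region. For colorings, following [12, 21], they proved rapid mixing when $k>(1.763\ldots+\epsilon)d$ and $d$ is large. Li and Yang [18] recently reached $k\ge(1+\epsilon)d$, and Schiller [23] reached $k\ge d+d^{1/2+\epsilon}$, again for large $d$. Other algorithms sample in the larger non-reconstruction region [15, 16], but they do not bound the mixing time. On graphs of maximum degree $\Delta$, it is now known that $\Delta+2$ colors suffice [20].

For the zero-field Ising ferromagnet, Mossel and Sly [22] showed that uniqueness on $\mathbb T$ gives the exact mixing threshold. For the hard-core model, fast sampling is known up to the threshold of the $d$-ary tree [4, 13]. Schiller [23] goes beyond uniqueness for the hard-core and antiferromagnetic Potts models when $d$ is large. For the Potts ferromagnet, Blanca and Gheissari [6] analyze the random-cluster dynamics on $G(n,d/n)$, and the single-site dynamics on random regular graphs was recently settled in [7]. The general reduction from trees to bounded-degree graphs of large girth in [11] assumes correlation decay under all pinnings.

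Our main result needs only decay from a distant boundary, on average over the tree.

**Theorem 1.** *Fix an admissible system and $d>0$. Suppose that $\mathbb E I_r\le Ce^{-cr}$ for some $C,c>0$ and all $r$. Then for every $\epsilon_0>0$, with probability $1-o(1)$ over $G\sim G(n,d/n)$, the Glauber dynamics is ergodic, has relaxation time at most $n^{1+\epsilon_0}$, and has mixing time $O(n^{2+\epsilon_0})$.*

Call a system *balanced* if $\phi$ is constant and the rows of $\psi$ have equal sums. Colorings and zero-field Potts models are balanced. For these systems no rate of decay is needed.

**Theorem 2.** *For a balanced admissible system, let $d_u$ be the supremum of the values of $d$ at which uniqueness holds. The conclusion of Theorem 1 holds for every $d<d_u$.*

The Ising ferromagnet shows that this range cannot be enlarged in general. Proper 3-colorings must be excluded, since every triangle is frozen. We do not compute $d_u$, which is a question about the tree alone.

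There are two obstacles. First, pinning spins can destroy uniqueness, for instance by cancelling an external field, and the usual local-to-global arguments pin arbitrary sets. Second, $G(n,d/n)$ contains every fixed tree, including those on which the boundary has a large influence.

We handle the second obstacle by pinning a sparse set that contains all atypical neighborhoods, and later releasing it one random vertex at a time. For the first, we study an eigenfunction with a small eigenvalue on the remaining graph. Its local gradients depend very little on the spins in a wide annulus. Uniqueness then lets us compute with them exactly on a tree, where they cannot cancel as much as a small eigenvalue requires.

Several ingredients are borrowed. Squaring the generator is the Bochner method [9], used recently in [10, 23]. The variance recursion on trees follows Martinelli, Sinclair and Weitz [19]. Lemma 10(b) is a form of the link between the Bethe Hessian and non-backtracking walks due to Watanabe and Fukumizu [24]. A related expansion over trees appears in [15]. The releasing step combines local-to-global induction [2] with a bound on covariances from a spectral gap, as in [3, 8]. The final comparison follows the path-density approach of [21, 14].

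**Outline of paper.** Section 2 introduces the block dynamics and derives the main theorems. Section 3 analyzes the pinned graph, and Section 4 releases the pinned vertices. The appendices contain the estimates on $\mathbb T$, the construction of the pinned set, and the comparison with the single-site dynamics.

**Notation.** $B(x,j)$ is the ball of radius $j$, and w.h.p. means with probability $1-o(1)$. Norms and inner products are in $L^2(\mu)$ unless marked otherwise. For $S\subseteq V$, let $E_S$ be conditional expectation given the spins outside $S$, and let $Q_S=I-E_S$. These are orthogonal projections, and $Q_S\preceq Q_{S'}$ when $S\subseteq S'$. If $S,S'$ are disjoint and nonadjacent, then $E_{S\cup S'}=E_SE_{S'}=E_{S'}E_S$, so $Q_{S\cup S'}\preceq Q_S+Q_{S'}$.

The relaxation time is $n$ times the least $\kappa$ such that $\operatorname{Var}f\le\kappa\sum_v\|Q_vf\|^2$ for all $f$. We often use the Schur test: a nonnegative matrix with row sums at most $R$ and column sums at most $R'$ has norm at most $\sqrt{RR'}$.

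## 2 Rapid mixing for block dynamics

For a nonnegative matrix $T$, delete its zero rows and columns. Let $\Delta$ be the largest value of $\log(T_{ac}T_{a'c'}/T_{ac'}T_{a'c})$, with $\Delta=\infty$ if a zero entry remains. Put $\tau(T)=\tanh(\Delta/4)$ and $\tau(0)=0$. Then $\tau(T^\top)=\tau(T)$, and Birkhoff's contraction theorem [5] gives $\tau(TT')\le\tau(T)\tau(T')$.

Let $\Lambda\subseteq V$ and $H=G[\Lambda]$. A feasible pinning of $V\setminus\Lambda$ leaves a spin system on $H$ with modified vertex weights. Paths in $H$ are non-backtracking, and we identify them with paths in its universal cover.

Fix an integer $s$. The *side tree* of an internal vertex $v$ of a path is its component in the cover after the two path edges at $v$ are deleted, cut at depth $s$. Call $v$ *exposed* if it is within $s$ steps of an end of the path, or within distance $s$ of $V\setminus\Lambda$. For a path $P$ of length $j\ge1$, define
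$$\delta(P)=\sup\tau(\psi D_1\psi\cdots D_{j-1}\psi).$$
Here $D_i$ is a nonnegative diagonal matrix. It is arbitrary if the $i$th internal vertex is exposed. Otherwise its diagonal is the root marginal of the side tree under arbitrary vertex weights at depth $s$. Put $\delta=1$ for paths of length zero. Then $\delta$ is invariant under reversal and submultiplicative under concatenation.

**Definition 3.** Fix $b>1>\theta>0$. The set $\Lambda$ is *$A$-tame* if, for all $v\in\Lambda$ and $j\ge0$, at most $Ab^j$ paths of length at most $j$ start at $v$, and
$$\sum_{P\text{ from }v,\ |P|=j}\delta(P)\le A\theta^j.$$

If both bounds hold with $A=1$ at a single length $j_0$, then $\Lambda$ is $(b/\theta)^{j_0}$-tame by submultiplicativity.

Our blocks are the balls of $H$ of a radius $\ell$ satisfying
$$240(\ell+1)A^3b\,\theta^\ell\le1.\tag{1}$$
Write $L_x=Q_{B_H(x,\ell)}$, $L=\sum_{x\in\Lambda}L_x$ and $\mathcal E_\Lambda(f)=\sum_x\|L_xf\|^2$.

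**Theorem 4.** *Fix the spin system and $s,b,\theta,A,\ell$ satisfying (1). There are $g_0,C$ with the following property. If $\Lambda$ is $A$-tame and $H$ has girth at least $g_0$, then $\operatorname{Var}f\le C\mathcal E_\Lambda(f)$ under every pinning for which the block dynamics is ergodic.*

On the random graph we take $b=2\max(d,1)$ and a constant $\theta$ chosen in Appendix B, which depends only on the system and $d$. Fix an integer $C_0$ with $\theta^{C_0}\le(\theta/b)^{10}$. For small $\epsilon>0$, set
$$j_1=\lceil\epsilon\log n\rceil,\quad A=(b/\theta)^{j_1},\quad \ell=C_0j_1,\quad r=C_0\ell,\quad r_1=C_0r.\tag{2}$$
These satisfy (1) for large $n$. Call a cycle *short* if its length is at most $2r+3$. Let $Z_0$ contain one vertex from each short cycle. For $z\in Z_0$, let $B_z$ consist of the vertices within distance $r_1$ of its cycle.

We use two standard facts, which hold w.h.p. for a suitable $c_*=c_*(d)>0$.

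- **(F1)** Every ball of radius $c_*\log n$ has at most $n^{0.1}$ vertices and at most one cycle.
- **(F2)** $|B(v,j)|\le b^j$ for all $v$ and $j\ge j_1$, and $|Z_0|\le b^{2r+3}$.

They follow by counting subgraphs, and from the fact that each moment of $|B(v,j)|/(3b/4)^j$ is bounded uniformly in $j$. The next three statements assume the hypothesis of Theorem 1 or Theorem 2.

**Lemma 5.** *For every small $\epsilon$ there are constants $s,A_0,\ell_0$, with $A_0,\ell_0$ satisfying (1), such that w.h.p. some $Z\supseteq Z_0$ has the following properties.*

1. *$V\setminus Z$ is $A_0$-tame, and its block dynamics of radius $\ell_0$ is ergodic under every pinning.*
2. *Every $\Lambda$ with $V\setminus Z\subseteq\Lambda\subseteq V\setminus Z_0$ is $A$-tame.*

**Theorem 6.** *For every small $\epsilon$, w.h.p. all $f$ satisfy*
$$\operatorname{Var}_\mu f\le2A^3\sum_{x\in V}\|Q_{B(x,\ell)}f\|^2+4\sum_{z\in Z_0}\|Q_{B_z}f\|^2.$$

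**Lemma 7.** *Given $\epsilon_1>0$, the following holds w.h.p. if $\epsilon$ is small enough. Each block $B$ in Theorem 6 lies in a set $B'$ of diameter $O(r_1)$ such that $Q_B\preceq n^{O(\epsilon_1)}\sum_{v\in B'}Q_v$. The implied constants depend only on the system and $d$.*

*Proof of Theorems 1 and 2.* By (F2), each vertex lies in $B'$ for $n^{O(\epsilon)}$ blocks $B$. Theorem 6 and Lemma 7 therefore give $\operatorname{Var}f\le n^{O(\epsilon+\epsilon_1)}\sum_v\|Q_vf\|^2$. This proves ergodicity and the bound on the relaxation time. The mixing time exceeds the relaxation time by a factor $O(\log(1/\mu_{\min}))=O(n)$. ∎

## 3 Analysis of block dynamics on tame graphs

In this section $\Lambda$ is $A$-tame, (1) holds, $\mu$ is the measure under a fixed pinning, and distances are in $H$.

A *branch* is a pair $a=(v,v')$, where $v'$ is a neighbor of $v$ or $v'=\emptyset$. Let $T_a^j$ be the tree of paths from $v$ of length at most $j$ whose first step is not to $v'$. In a rooted tree $T$, let $T_u$ be the subtree at $u$.

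### 3.1 Influence and variance on trees

**Lemma 8.** *Give the root and the depth-$j$ vertices of $T_a^j$ arbitrary nonnegative weights with nonzero partition function. Fix $i\le j$. For $w$ at depth $j$, let $\delta_w$ be the value of $\delta$ on the path to $w$ from its ancestor at depth $i$. Assume $\sum_w\delta_w\le1/10$.*

*Changing the weights on a set $W$ of depth-$j$ vertices changes the probability of each configuration on depths at most $i$ by a factor within $\exp(\pm10\sum_{w\in W}\delta_w)$. When $i=0$, the mean of a function $g$ of the root spin changes by at most $60\,\mathbb E|g|\sum_{w\in W}\delta_w$, where $\mathbb E$ may refer to any weights at depth $j$.*

*Proof.* Consider one vertex $w$. Summing out the vertices that hang off its path gives a transfer matrix of the form allowed in $\delta_w$. Hence the laws of the ancestor's spin, given the feasible values of $\sigma_w$, have ratios within $\exp(\pm4\operatorname{artanh}\delta_w)$, and so within $e^{\pm5\delta_w}$. The same holds for their mixtures. By the Markov property it extends to all spins at depths at most $i$.

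Now change the weights on $W$ one at a time to the constant 1, and then to their new values. The partition function stays positive, and the first claim follows. The second follows from $e^x-1\le2x$ on $[0,1]$, because $\mathbb E|g|$ varies by a factor at most $e$. ∎

For a tree $T$ with root $v$, define the projection $\nabla_T=E_{T-v}-E_T$.

**Lemma 9.** *Suppose $H$ has girth greater than $2j+1$, and let $T=T_a^j$. Then*
$$|\langle g,Q_Tf\rangle|\le\sum_{u\in T}\|\nabla_{T_u}g\|\,\|\nabla_{T_u}f\|,\tag{3}$$
$$\|Q_Tf\|^2\le4\sum_{u\in T}\|L_uf\|^2,\tag{4}$$
$$\sum_{\text{all branches }a}\|\nabla_{T_a^j}f\|^2\le4Ab\,\mathcal E_\Lambda(f).\tag{5}$$

*Proof.* List the vertices of $T$ as $u_1,u_2,\dots$, with parents before children, and put $S_i=\{u_i,u_{i+1},\dots\}$. Then $Q_T$ is the sum of the projections
$$E_{S_{i+1}}-E_{S_i}=E_{S_i\setminus T_{u_i}}\nabla_{T_{u_i}}.$$
This proves (3).

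Write $x(T)=\|\nabla_Tf\|$, and let $v$ be the root. If $j\le\ell$, then $x(T)\le\|L_vf\|$. Otherwise put $g=\nabla_Tf$ and $U=T_a^{\ell-1}$. The function $g$ depends on $T$ only through $\sigma_v$, and $E_Tg=0$. Therefore
$$\|g\|^2=\langle g,Q_Uf\rangle+\langle E_Ug,Q_Tf\rangle.$$
Let $K(v,u)=60\sum\delta(P)$, summed over the paths of length $\ell$ from $v$ that contain $u$. Lemma 8, applied given the spins outside $T$, yields $\|\nabla_{T_u}E_Ug\|\le K(v,u)\|g\|$. By (1), $\sum_uK(v,u)\le1$. So (3) and Cauchy–Schwarz give, in both cases,
$$x(T)^2\le2\|L_vf\|^2+2\sum_{u\in T}K(v,u)\,x(T_u)^2.\tag{6}$$

Splitting paths at $u$ shows that $\sum_{v:\operatorname{dist}(v,u)=i}K(v,u)\le60A^2\theta^\ell$ for each $i\le\ell$. Sum (6) over all the subtrees $T_u$ of $T$ and absorb the last term using (1). Together with (3), this proves (4).

Finally, let $X_j$ be the left side of (5). Each vertex is the root of at most $Ab$ branches. Summing (6) over branches gives $X_j\le2Ab\,\mathcal E_\Lambda(f)+\frac12\max_{i\le j}X_i$. The same holds at all smaller depths, and (5) follows. ∎

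### 3.2 The measure on the universal cover

Lift the pinned system to the universal cover of $H$. By Lemma 8, the free-boundary measures on growing balls converge to a limit $\nu$ that does not depend on the center. The measure $\nu$ is Markov, is invariant under covering transformations, and has the conditional distributions of the spin system. It thus defines consistent laws on the balls of $H$ that induce trees.

In this subsection norms are in $L^2(\nu)$, configurations are denoted $\eta$, and $P_S=\mathbb E_\nu[\,\cdot\mid\eta_S]$. For a subtree $S$ with at least three vertices, let $\mathcal W_S$ consist of the functions of $\eta_S$ that are orthogonal to all functions of $\eta_{S-v}$, for every leaf $v$ of $S$. Let $\Pi_S$ be the projection onto $\mathcal W_S$.

**Lemma 10.** *(a) $\mathcal W_S$ is orthogonal to the functions of $\eta_{S'}$ for every subtree $S'\not\supseteq S$. On functions of a finite subtree $T$,*
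$$I=\sum_{S\subseteq T,\ |S|\ge3}\Pi_S+\sum_{e\in E(T)}P_e-\sum_{v\in T}(\deg_Tv-1)P_v.\tag{7}$$

*(b) Let $y_e(\eta_e)$ and $y_v(\eta_v)$ be mean-zero functions, indexed by the edges and vertices of $H$, with $P_vy_e=y_v$ for $v\in e$. For some $c=c(A,b,\theta)>0$,*
$$\sum_e\|y_e\|^2-\sum_v(\deg v-1)\|y_v\|^2\ge c\Big(\sum_e\|y_e\|^2+\sum_v\|y_v\|^2\Big).$$

*Proof.* (a) Let $v$ be a leaf of $S$ with neighbor $v'$ in $S$. By the Markov property, a function in $\mathcal W_S$ has mean zero given the spins off the branch $(v,v')$. A subtree that does not contain $S$ misses one such branch. This proves orthogonality.

By induction on subtrees, the spaces $\mathcal W_S$ and the functions of single edges or vertices span all functions of $\eta_T$. The operator $\sum P_e-\sum(\deg_Tv-1)P_v$ is self-adjoint, and its range lies in the span of the latter functions. It fixes a function $g$ of an edge $e_0$, because for $e\ne e_0$ we have $P_eg=P_ug$, where $u$ is the end of $e$ nearer to $e_0$. So it is the projection onto that span.

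(b) Let $\mathcal H_v$ be the space of mean-zero functions of $\eta_v$, and let $M_{uv}:\mathcal H_v\to\mathcal H_u$ be conditional expectation. For $0\le t<1$ and $e=uv$, define
$$J_e(t)=\begin{pmatrix}I&tM_{uv}\\ tM_{vu}&I\end{pmatrix},\qquad \mathsf H(t)=\sum_eJ_e(t)^{-1}-\sum_v(\deg v-1)I_{\mathcal H_v}.$$
Suppose $\mathsf H(t)y=z$ in $\bigoplus_v\mathcal H_v$, and write $J_e(t)^{-1}(y_u,y_v)=(m_{uv},m_{vu})$. Substitution gives
$$y_u=z_u+t\sum_{w\sim u}M_{uw}m_{wu},\qquad m_{uv}=z_u+t\sum_{w\sim u,\ w\ne v}M_{uw}m_{wu}.$$

Call the last sum $(\mathsf Bm)_{uv}$. The blocks of $\mathsf B^j$ are conditional expectations along paths $P$ of length $j$. For large $j$ they have norm at most $60\delta(P)$, by Lemma 8. The Schur test gives $\sum_j\|\mathsf B^j\|\le C$, and hence $\|y\|\le C'\|z\|$ uniformly in $t$.

Thus $\mathsf H(t)$ has no eigenvalue in $(-1/C',1/C')$. Since $\mathsf H(0)=I$, continuity gives $\mathsf H(t)\succeq I/C'$.

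For the family in the statement, the quadratic form of $J_e(t)^{-1}$ at $(y_u,y_v)$ is at most
$$\sup_{\alpha_u,\alpha_v}\big(2\langle y_e,\alpha_u+\alpha_v\rangle-t\|\alpha_u+\alpha_v\|^2\big)\le\|y_e\|^2/t.$$
Letting $t\to1$ bounds the left side in (b) below by $\sum_v\|y_v\|^2/C'$. Since degrees are at most $Ab$, that left side then also controls $\sum_e\|y_e\|^2$. ∎

### 3.3 Proof of Theorem 4

If the theorem fails, there is a sequence of instances whose girth tends to infinity, with eigenfunctions $Lf=\lambda f$ and $0<\lambda\to0$. Limits and $o(1)$ terms refer to this sequence. Put $\xi_x=L_xf$ and normalize so that $\sum_x\|\xi_x\|^2=1$. Then
$$\sum_{x,y}\langle\xi_x,\xi_y\rangle=\|Lf\|^2=\lambda.\tag{8}$$

When $\operatorname{dist}(x,y)>2\ell+1$, the projections $L_x,L_y$ commute, so $\langle\xi_x,\xi_y\rangle=\|L_y\xi_x\|^2\ge0$. The other terms of (8) sum to at least $-Ab^{2\ell+1}$. Hence the numbers
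$$\zeta_j=\sum_{\operatorname{dist}(x,y)=j}\|L_y\xi_x\|^2,\qquad j>2\ell+1,$$
have a uniformly bounded sum.

Pass to a subsequence along which each $\zeta_j$ converges. Put $t(R)=\sum_{j>R}\lim\zeta_j$, which tends to zero as $R\to\infty$. In this proof, let $r\to\infty$ so slowly that the girth exceeds $10r$ and $\sum_{R<j\le4r}\zeta_j\to t(R)$ for every $R>2\ell+1$.

Fix $R>R_1>2\ell+1$, and average each gradient over an annulus:
$$h_x=E_{B(x,4r)\setminus B(x,R)}\,\xi_x.$$
Then $L_xh_x=h_x$. The annulus is a union of nonadjacent trees of the form $T_a^j$, so (4) gives
$$1-\sum_x\|h_x\|^2=\sum_x\|\xi_x-h_x\|^2\le4t(R)+o(1).\tag{9}$$
We prove incompatible bounds on
$$\mathcal N=\sum_{\operatorname{dist}(x,y)\le2R}\langle h_x,h_y\rangle.$$
Constants $C$ below do not depend on $R$ or $R_1$.

**Step 1: $\mathcal N$ is small.** By (8), the positivity of the distant terms, and (9), the pairs at distance at most $R_1$ contribute at most $4Ab^{R_1}\sqrt{t(R)}+o(1)$.

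For the remaining pairs,
$$\langle h_x,h_y\rangle=\langle L_yh_x,L_xh_y\rangle\le\tfrac12\|L_yh_x\|^2+\tfrac12\|L_xh_y\|^2.$$
If the distance exceeds $R+\ell$, then $B(y,\ell)$ lies in the annulus and $L_yh_x=0$. Otherwise, let $U$ be the union of the trees of the annulus that meet $B(y,\ell+1)$. Averaging over the other trees commutes with $L_y$, so
$$\|L_yh_x\|\le\|L_yE_U\xi_x\|\le\|L_y\xi_x\|+\|Q_U\xi_x\|.$$
A tree occurs in $U$ only when $y$ is within distance $\ell+1$ of its root. By (4), these pairs contribute at most $Ct(R_1)+o(1)$. Thus
$$\limsup\mathcal N\le4Ab^{R_1}\sqrt{t(R)}+Ct(R_1).\tag{10}$$

**Step 2: $\mathcal N$ controls a sum of squares.** Write $h_x=h_x(\eta,\sigma)$, where $\eta$ supplies the spins in $B(x,R)$ and $\sigma$ supplies those outside $B(x,4r)$. Let $\langle\cdot,\cdot\rangle_\nu$ be the inner product in which $\eta\sim\nu$ and $\sigma\sim\mu$ are independent. Let $P_S$ and $\Pi_S$ act on $\eta$. Setting $\eta=\sigma$ turns the resulting functions back into functions of one configuration.

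By Lemma 8, given the spins outside $B(x,3r)$, the law on $B(x,3R)$ equals $\nu$ up to a uniform factor $1+o(1)$. So if $g,g'$ use $\eta$ only in $B(x,3R)$ and $\sigma$ only outside $B(x,3r)$, then
$$\langle g,g'\rangle=\langle g,g'\rangle_\nu+o(\|g\|\,\|g'\|).\tag{11}$$

We have $\Pi_Sh_x=0$ unless $S\subseteq B(x,R)$. Since $E_{B(x,\ell)}h_x=0$, we also have $P_Sh_x=0$ unless $S$ meets $B(x,\ell)$. Summing over the $x$ not excluded in this way, put
$$h_S=\sum_x\Pi_Sh_x,\qquad y_e=\sum_xP_eh_x,\qquad y_v=\sum_xP_vh_x.$$
By (7) and (11),
$$\mathcal N=\sum_S\|h_S\|_\nu^2+\sum_e\|y_e\|_\nu^2-\sum_v(\deg v-1)\|y_v\|_\nu^2+o(1).\tag{12}$$

Expand $h_x$ by (7), and assign its terms to branches by the following rules. All choices are independent of $x$.

- $\Pi_Sh_x$ goes to $(v,v')$, where $v$ is a chosen leaf of $S$ and $v'$ is its neighbor in $S$.
- For an edge $e$ with chosen orientation $vv'$, the term $(P_e-P_{v'})h_x$ goes to $(v,v')$, and $P_{v'}h_x$ goes to $(v',\emptyset)$.
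- $(1-\deg v)P_vh_x$ goes to $(v,\emptyset)$.

This gives $h_x=\sum_ag_{x,a}$. Each $g_{x,a}$ depends on $\eta$ in the branch $a$ only through the root spin, and it has $\nu$-mean zero given $\sigma$ and the spins off that branch. Put $g_a=\sum_xg_{x,a}$. Using the orthogonality of the spaces $\mathcal W_S$, Lemma 10(b) for each $\sigma$, (11) and (12), we get
$$\sum_a\|g_a\|^2\le C\mathcal N+o(1).\tag{13}$$

**Step 3: the sum of squares is not small.** Put $B=B(x,2r)$, rooted at $x$. Since $E_Bh_x=0$, we have $\|h_x\|^2=\langle h_x,f\rangle=\langle h_x,Q_Bf\rangle$. For $g=g_{x,a}$ and $T=T_a^r\subseteq B$,
$$\langle g,Q_Bf\rangle=\langle g,\nabla_Tf\rangle+\langle E_Tg,Q_Bf\rangle.\tag{14}$$

We bound the last term using (3) on $B$. For $u\in B(x,R)$, Lemma 8 and the mean-zero property of $g$ give $\|\nabla_{B_u}E_Tg\|\le\|E_Tg\|\le C\theta^r\|g\|$. For any other $u$, the function $E_Tg$ depends on $B_u$ only through the vertices at depth $r+1$ of the branch. In that case Lemma 8 gives
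$$\|\nabla_{B_u}E_Tg\|\le C\|g\|\sum_P\delta(P),$$
where $P$ ranges over the paths of length $r+1$ from the root of $a$ that pass through $u$.

These coefficients form a matrix with rows $(x,a)$ and columns indexed by the rooted trees $B_u$. Its row and column sums are $O_R(r\theta^r)$. We have $\sum_{x,a}\|g_{x,a}\|^2=O_R(1)$. By (5), the sum of $\|\nabla_{T'}f\|^2$ over all trees $T'=T_{a'}^j$ with $j\le2r$ is $O(r)$. By the Schur test, the last terms of (14) therefore sum to $o(1)$.

Using (5) once more, together with (9) and (13),
$$1-4t(R)\le\sum_a\langle g_a,\nabla_{T_a^r}f\rangle+o(1)\le\big(C\mathcal N+o(1)\big)^{1/2}+o(1).$$
This contradicts (10) if we choose $R_1$ large and then $R$ large. ∎

## 4 Releasing the pinned vertices – Proof of Theorem 6

Take $Z$ from Lemma 5 and the parameters from (2). Let $\kappa_j$ be the least constant such that $\operatorname{Var}f\le\kappa_j\mathcal E_\Lambda(f)$ under all pinnings, for all $V\setminus Z\subseteq\Lambda\subseteq V\setminus Z_0$ with $|\Lambda\cap Z|=j$. Enlarging the blocks increases the Dirichlet form, so Theorem 4 gives $\kappa_0\le A$ for large $n$. With $D=4Ab$, we prove by induction that
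$$\kappa_j\le A+4D\sum_{i\le j}1/i\le A^3.\tag{15}$$

Fix $\Lambda$, a pinning and a mean-zero $f$, and write $\mathcal E=\mathcal E_\Lambda(f)$. For $z\in\Lambda\cap Z$, put $g_z=\mathbb E[f\mid\sigma_z]$ and $G_z=E_{B_H(z,r)}g_z$. Pinning $z$ only shrinks blocks, so
$$\|f\|^2\le\kappa_{j-1}\mathcal E+\|g_z\|^2,\qquad \|g_z\|^2=\langle g_z,\nabla_{B_H(z,r)}f\rangle+\langle G_z,f\rangle.\tag{16}$$
Lemma 8 gives $\|G_z\|\le60A\theta^r\|g_z\|$. With (5), this implies $\|g_z\|^2\le2D\mathcal E+\frac12\|f\|^2$. We obtain the preliminary bound $\kappa_j\le2\kappa_{j-1}+4D\le3A^3$.

To improve it, we treat all $z$ together. Let $S^2=\sum_z\|g_z\|^2$. By Lemma 8, $\|L_xG_z\|\le60\|g_z\|\sum\delta(P)$, summed over the paths of length $r+1$ from $z$ that end in $B_H(x,\ell)$. This matrix of coefficients has row and column sums at most $\chi=60A^2b^\ell\theta^r$. Hence $\mathcal E_\Lambda(\sum_zG_z)\le\chi^2S^2$.

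Sum the identity in (16) over $z$. Use (5) for the first term, and apply the definition of $\kappa_j$ to both $f$ and $\sum_zG_z$ in the second. This gives
$$S^2\le S\sqrt{D\mathcal E}+\chi\kappa_jS\sqrt{\mathcal E}.$$
By (2) and the preliminary bound, $\chi\kappa_j\le1$. So $S^2\le4D\mathcal E$. Averaging the inequality in (16) over $z$ gives $\kappa_j\le\kappa_{j-1}+4D/j$, which proves (15).

It remains to release $Z_0$. By (F1), the sets $B_z$ are unicyclic and far apart. Let $U$ be their union. At most $b^{2r+3}(2r+3)Ab$ trees hang from the short cycles, and each is a branch of $G-Z_0$.

Apply Lemma 8 to one such tree at a time, absorbing the rest of the block into its root weight and passing through free boundary conditions. Changing the spins outside $U$ then changes the law of $\sigma_{Z_0}$ by a factor within
$$\exp\big(\pm20\,b^{2r+4}(2r+3)A^2\theta^{r_1}\big)=1+o(1).$$
For mean-zero $f$ and $F=\mathbb E_\mu[f\mid\sigma_{Z_0}]$, it follows that
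$$\|F\|^2=\langle F,Q_Uf\rangle+\langle E_UF,f\rangle\le\|F\|\big(\|Q_Uf\|+o(1)\|f\|\big).$$
Consequently $\|f\|^2\le2\,\mathbb E\operatorname{Var}(f\mid\sigma_{Z_0})+4\sum_z\|Q_{B_z}f\|^2$. Applying (15) to the first term completes the proof. ∎

## 5 Conclusions

For admissible systems, exponential decay of the boundary influence on the Poisson tree is enough for rapid mixing on $G(n,d/n)$. The argument tolerates arbitrary local defects because it pins only a set that is sparse along long paths. Two questions remain. One is whether the mixing time, like the relaxation time, is $n^{1+o(1)}$. The other is the value of $d_u$ for colorings at every $k\ge4$. Appendix A shows that $d_u\le k-1$, and any lower bound on $d_u$ now transfers to the Glauber dynamics without loss.

---

## Appendix A. Estimates on the Poisson tree

We use the Mecke formula in the following form. The expected sum of a quantity over the embeddings in $\mathbb T$ of a rooted tree with $e$ edges is $d^e$ times its expectation when an independent copy of $\mathbb T$ is attached at each vertex of that tree.

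A *run* is a downward path with $m$ edges. Give each run a weight $w\in[0,1]$ that is a fixed function of the side trees of its internal vertices, possibly uncut. For a downward path $P$ of length $j\ge1$, let $W(P)$ be the product of the weights of its first $\lfloor(j-1)/m\rfloor$ consecutive runs.

**Lemma 11.** *Suppose that $d^m\,\mathbb Ew^q\le\lambda^q$ for $q=1,\dots,p$, where the side trees are independent copies of $\mathbb T$. Then, summing over paths from the root,*
$$\mathbb E\Big(\sum_{|P|=j}W(P)\Big)^p\le C(p,m,d,\lambda)\,(j+1)^p\lambda^{pj/m}.$$

*Proof.* Expand over $p$-tuples of paths. The shape of a tuple is a refining sequence of partitions of $[p]$, so there are $O((j+1)^p)$ shapes. Apply the Mecke formula to each shape, and divide the levels into layers of height $m$. Drop the weights in the last layer and in the at most $p$ layers where the partition changes. This costs a constant factor. In every other layer, a strand carrying $q$ paths contributes an independent factor $d^m\mathbb Ew^q\le\lambda^q$. ∎

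Under uniqueness, let $p_v$ be the limiting root marginal of the subtree at $v$. Let $D_1,D_2,\dots$ be independent copies of $\operatorname{diag}(p_v)$, and put
$$\tau_m=\tau(\psi D_1\psi\cdots D_{m-1}\psi),\qquad u_m=d^m\,\mathbb E\tau_m.$$

The entries of $\psi D_1\psi$ are positive and within a constant factor of each other. This is clear for (A1). For (A2) it follows from $p_v(c)\le p_v(1)\phi(c)/\phi(1)$. For (A3), $p_v$ is uniform. Hence $\tau_m\to0$ uniformly. In all three cases we also have $\min_cp_v(c)\ge e^{-C(1+\deg v)}$.

**Proposition 12.** *Under the hypothesis of Theorem 1 or 2, uniqueness holds and $u_m\to0$. In case (A3) this implies $d<k-1$.*

*Proof.* We first prove a perturbation estimate, assuming uniqueness. Work in $\mathbb R^k$ modulo constants, with the norm $|y|=\max y-\min y$. For a non-root vertex $u$ with parent $u^-$, let $M_u$ be the stochastic matrix with $M_u(c,c')\propto\psi(c,c')p_u(c')$. Let $M_{vu}$ be the product of these matrices along the path from $v$ down to $u$. Its operator norm is at most $\tau(M_{vu})$. Put $S_0(v)=1$ and $S_j(v)=\sum_u\|M_{vu^-}\|$, summed over the vertices $j$ levels below $v$.

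Let $\beta>1$ and $K\ge1$, and suppose that
$$S_j(v)\le K\beta^{j+i/3}\quad\text{for all }i,j\ge0\text{ and all }v\text{ at depth }i.\tag{17}$$
Give each vertex $w$ at depth $r$ the weights $p_we^{y_w}$, where $|y_w|\le z\beta^{-r}$. The resulting marginal at $v$ in its subtree is proportional to $p_ve^{y_v}$, where $y_v=\sum_u\log(M_ue^{y_u})$, summed over the children of $v$.

Hoeffding's lemma gives $|\log(Me^y)-My|\le|y|^2/8$. If $K^2z$ is small in terms of $\beta$, induction from the leaves gives $|y_v|\le2Kz\beta^{-2i/3}$ at depth $i$. Indeed, the linear term is at most half of this, and the accumulated error is at most
$$\sum_{j\ge1}K\beta^{j+i/3}\big(2Kz\beta^{-2(i+j)/3}\big)^2\le C_\beta K^3z^2\beta^{-2i/3}.$$
Choose the $y_w$ to maximize the difference of two suitable coordinates of the linear term at the root $o$. Then
$$|y_o|\ge k^{-2}z\beta^{-r}Y_r-C_\beta K^3z^2,\qquad Y_r=\sum_{w\text{ at depth }r}\|M_{ow}\|.\tag{18}$$
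Both root marginals are mixtures of those given by boundary conditions. Hence $I_r\ge c\min(|y_o|,1)\min_{c'}p_o(c')$.

*Exponential decay.* The sequence $u_m$ is submultiplicative. If it does not tend to zero, then $\gamma=\lim u_m^{1/m}\ge1$ and $u_m\ge\gamma^m$ for all $m$.

For $r\ge2$, the entries of $M_{ow}$ are at least $c\min p_w$, so $\|M_{ow}\|\ge c\,\tau(M_{ow})\min p_w$. The last two factors are independent in the Mecke formula. Hence $\mathbb EY_r\ge c\gamma^r$.

Fix $\varepsilon>0$, and take $\beta=\gamma e^\varepsilon$, $K=e^{\varepsilon r}$ and $z=e^{-5\varepsilon r}$. Apply Lemma 11 with weights $\tau_m$ and $\lambda=u_m\ge1$, where $m$ is chosen so that $u_m\le(\gamma e^{\varepsilon/2})^m$. A union bound shows that (17) fails with probability $O(K^{-p})$ for every large $p$. The lemma also gives $\mathbb EY_r^2=O(\beta^{2r})$. By Paley–Zygmund, $Y_r\ge c\gamma^r/2$ with probability $\Omega(e^{-2\varepsilon r})$.

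The event $\deg o>\varepsilon r$ has superexponentially small probability. Thus (18) gives $\mathbb EI_r\ge e^{-C\varepsilon r}$ for large $r$, with $C$ independent of $\varepsilon$. This contradicts exponential decay.

*Balanced systems.* A branch with free boundary contributes a constant factor to its parent. Deleting branches therefore cannot increase $I_r$, and uniqueness at one degree implies uniqueness at all smaller degrees.

Here every $M_u$ is the same symmetric matrix. If $\vartheta$ is its second largest absolute eigenvalue, then $u_m=\Theta((d\vartheta)^m)$. Suppose uniqueness holds and $d\vartheta>1$, and take $\beta=d\vartheta$. Let $N_j$ be the size of generation $j$. The martingale $N_j/d^j$ is bounded in every $L^p$, and its limit has mean one.

So for a large constant $K$, with positive probability, (17) holds and $Y_r\ge\vartheta^rN_r\ge\beta^r/2$ for all large $r$. A small constant $z$ in (18) now contradicts uniqueness. Hence $d\vartheta\le1$ wherever uniqueness holds, and $d<d_u$ implies $d\vartheta<1$. For colorings, $\vartheta=1/(k-1)$. ∎

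In case (A3), the bound $d<k-1$ ensures that $G$ is $k$-colorable w.h.p. [1]. We need one further construction for this case.

The *rank* of a vertex in a rooted tree is the least $h\ge0$ such that all but at most $k-3$ of its children have rank less than $h$. For a vertex $v$ of finite rank, discard its $k-3$ children of largest rank, or all its children if it has fewer. Its *gadget* consists of $v$ and the gadgets of the retained children. The depth of the gadget is at most the rank of $v$. Put
$$\Gamma_v=1+\tfrac12\sum_{u\text{ retained}}\Gamma_u,$$
breaking ties in rank by $\Gamma$.

**Lemma 13.** *If $k\ge4$ and $d<k-1$, the rank of the root of $\mathbb T$ has a doubly exponential tail, and $\mathbb Ee^{\lambda\Gamma}<\infty$ for every $\lambda$.*

*Proof.* Put $j=k-1$ and let $Y\sim\mathrm{Po}(x)$. We claim that $\Pr[Y\ge j-1]\le x/j$, and we may assume $0<x<j$. The probability equals $x\,\mathbb E[\mathbf 1\{Y\ge j-2\}/(Y+1)]$. The integrand exceeds $1/j$ only at $Y=j-2$. The deficits at $j-3$ and $j$ compensate for this if
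$$\frac{j-2}{x}+\frac{x^2}{(j-1)j(j+1)}\ge\frac1{j-1}.$$
For $j\ge4$ the first term suffices. For $j=3$ the inequality follows from AM–GM.

Thus $q_h=\Pr[\text{rank}>h]$ satisfies
$$q_{h+1}=\Pr[\mathrm{Po}(dq_h)\ge k-2]\le\min\{dq_h/(k-1),(dq_h)^2\},$$
which gives the tail bound.

Choose $h$ with $\mathbb E[N_{h+1};\text{rank}>h]<1$, using Cauchy–Schwarz. The gadget lies in the first $h$ levels together with, when the rank exceeds $h$, the gadgets at level $h+1$. That event depends only on the first $h+1$ levels. So the size of the gadget is dominated by the total weight of a subcritical branching process whose offspring numbers and weights have exponential moments. Hence the size, and with it $\Gamma$, has some exponential moment. The inequality
$$\mathbb Ee^{\lambda\Gamma}\le\exp\big(\lambda+d(\mathbb Ee^{\lambda\Gamma/2}-1)\big)$$
then gives all of them. ∎

## Appendix B. Proof of Lemma 5

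**Choice of constants.** Choose $m\ge2$ so that $u_m\le1/32$ and $\tau_m\le1/32$ surely. Put $\theta=2^{-1/m}$ and $\omega=\min(1,d^{-m})/32$, and define $\alpha\in(0,1)$ by $\omega^\alpha=\theta$.

Let the weight $w$ of a run be the larger of $\omega$ and the supremum of $\tau$ of its transfer matrix over all weights at depth $s$ in its side trees. By uniqueness, this supremum tends to $\tau_m$ as $s\to\infty$. So for any $p$, a large $s$ gives $d^m\mathbb Ew^q\le8^{-q}$ for all $q\le p$. By Lemma 11, for every $N$ there is an $s$ such that
$$\Pr\Big[\sum_{|P|=j}W(P)>\theta^{2j}\Big]\le e^{-Nj}\quad\text{for all large }j.\tag{19}$$

If a path of length $j$ has at most $\alpha j$ exposed vertices, then discarding the runs that contain them gives
$$\delta(P)\le\omega^{-\alpha j}W(P)=\theta^{-j}W(P).\tag{20}$$
Given $\epsilon$, we choose $N$ large, then $s$, and then a large multiple $j_0$ of 4. Put $\rho=2j_0$.

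**Lemma 14.** *Let $3h\le c_*\log n$. Suppose a property of the first $h$ levels of a rooted tree fails for $\mathbb T$ with probability $O(n^{-2})$. Then w.h.p. it holds at every $x$ for which $B(x,h)$ is a tree. It also holds at $x$ in $G-e$ whenever $e$ lies on a cycle in $B(x,h)$.*

*Proof.* A given rooted tree with at most $n^{0.1}$ vertices occurs as $B(x,h)$ with $1+o(1)$ times its probability in $\mathbb T$. A union bound and (F1) give the first claim. In the second, the ball in $G-e$ is a tree, and both ends of $e$ lie in $B_{G-e}(x,3h)$. Given $G-e$, there are at most $n^{0.2}$ choices of $e$, each with odds $O(1/n)$. The same union bound applies. ∎

Call $x$ *bad* if $B(x,\rho)$ is a tree in which one of the following holds:

- $|B(x,j_0)|>b^{j_0}$;
- $\sum_{|P|=j_0}W(P)>\theta^{2j_0}$;
- in case (A3), $x$ has rank greater than $j_0/4$.

By (19), Lemma 13 and the moment bounds on balls, this has probability at most $4e^{-Nj_0}$. Cauchy–Schwarz then gives $p_*:=\mathbb E[|B(x,\rho)|^2;\ x\text{ bad}]\le e^{-N\rho/5}$.

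Put $t_0=\alpha j_1/(200\rho)$ and $K_0=200/\alpha+26$.

**Lemma 15.** *W.h.p., for $t_0\le t\le n^{0.1}$, no connected subgraph with at most $K_0\rho t$ edges contains $t$ bad vertices at pairwise distances greater than $2\rho$ in $G$.*

*Proof.* Contract the $t$ disjoint balls of radius $\rho$, and take a minimal tree joining them. The degrees of the contracted vertices sum to at most $2t$, and at least $t/2$ of them have degree at most two.

Replace each of the latter by a *marked edge* between its two points of attachment, or by a *marked vertex* if there is only one such point. Replace each other contracted vertex by a subtree of its ball joining its points of attachment. The result is a tree in the complete graph with $e\le(K_0+3)\rho t$ edges and at least $t/2$ marks.

By symmetry, the expected number of bad balls containing a given vertex is at most $p_*$. For a given pair of vertices it is at most $2p_*/n$. The events that specify the marked balls are independent of the unmarked edges. They overlap one another only in at most $n^{0.4}$ non-edges, by (F1), which costs a factor $1+o(1)$.

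There are at most $(3n)^{e+1}$ labeled trees with $e$ edges, and at most $2^{2e+1}$ markings of each. The expected number of structures is therefore at most
$$\sum_{e\le(K_0+3)\rho t}12n\,(6b)^e(2p_*)^{t/2}\le n\exp(-N\rho t/20).$$
The sum over $t\ge t_0$ is $o(1)$ when $N$ is large. ∎

**The set $Z$.** Let $Y$ be a maximal set of bad vertices at pairwise distances greater than $2\rho$. Start with the union of the balls $B(y,2\rho)$, $y\in Y\cup Z_0$. While possible, add a path of length at most $2\rho$ whose two ends lie in the current set and whose nonempty interior avoids it. Let $Z$ be the final set. Call these balls and paths *pieces*.

**Tameness of $V\setminus Z$.** If $x\notin Z$, then $B(x,\rho)$ is a tree and $x$ is not bad. Let $P$ be a path of length $j_0$ from $x$ in $G-Z$. For $u\le j_0/2$,
$$\text{at most }2u+2\text{ vertices of }P\text{ lie within distance }u\text{ of }Z.\tag{21}$$
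Otherwise two such vertices are at least $2u+2$ apart on $P$, and their nearest points in $Z$ are joined by a path that could still be added.

So $P$ has at most $4s+4\le\alpha j_0$ exposed vertices. By (20), $V\setminus Z$ is $A_0$-tame with $A_0=(b/\theta)^{j_0}$. Choose $\ell_0\ge j_0$ satisfying (1).

**Ergodicity.** For (A1) and (A2), single-site moves lead to the all-1 configuration. For (A3) we adapt the peeling argument of [12]. Repeatedly delete a vertex outside $Z$ that has at most $k-2$ undeleted neighbors in $G$. Every vertex farther than $j_0/4$ from $Z$ is deleted, by working up its gadget. By (21), the undeleted part of $G-Z$ contains no path of length $j_0$. Each of its components therefore lies in a block and can be recolored in one move.

Restore the deleted vertices in reverse order. When $v$ returns, it has at most $k-2$ neighbors present. By the girth bound, each move on the earlier vertices changes at most one of them. Before that move, give $v$ a color that avoids the at most $k-1$ old and new colors of its neighbors. At the end, give $v$ its target color. So the colorings remain connected.

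**$Z$ is sparse along long paths.** Group the pieces into clusters. Start with one cluster for each ball, and merge intersecting clusters one pair at a time. Then add the paths in order, each joining the clusters at its ends. We claim that at every stage, each cluster has fewer than $t_0$ centers in $Y$, at most one center in $Z_0$, and no more paths than balls.

If this holds before a step, the new cluster has diameter at most $4\rho(4t_0+5)\le j_1$. By (F1), it has at most one center in $Z_0$ and at most one cycle. So at most one of its paths failed to merge two clusters, and it has no more paths than balls.

If the cluster has $t$ centers in $Y$, then its paths and centers lie in a connected subgraph with at most $10\rho(t+1)$ edges. Indeed, each merger of balls costs $4\rho$ edges, and each path costs $6\rho$ including its connections to centers. Lemma 15 now gives $t<t_0$, which proves the claim.

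Let $P$ be a path of length $j_1$ in $G-Z_0$. Suppose the clusters within distance $\rho$ of $P$ have $t$ centers in $Y$ in total. By (F1), $t\le n^{0.1}$ and they have at most one center in $Z_0$. Hence they have at most $2(t+1)$ pieces.

The $\rho$-neighborhood of a piece lies in a ball of radius $3\rho$. After deleting an edge of the nearby cycle, if there is one, this ball is covered by three balls of a tree, and $P$ splits into at most two paths. So $P$ meets the ball in at most $42\rho$ vertices.

If more than $\alpha j_1/2$ vertices of $P$ were within distance $\rho$ of $Z$, we would therefore have $t\ge t_0$. The $t$ centers would then lie in a connected subgraph with at most $j_1+13\rho(t+1)\le K_0\rho t$ edges, contrary to Lemma 15.

**The intermediate sets.** Let $V\setminus Z\subseteq\Lambda\subseteq V\setminus Z_0$. We have just shown that every path of length $j_1$ in $G[\Lambda]$ has at most $\alpha j_1$ exposed vertices.

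Apply Lemma 14 to (19), with $j=j_1$, $h=j_1+s$ and $N\ge2/\epsilon$. If $B(x,h)$ contains a cycle, choose $e$ incident to its vertex in $Z_0$. Deleting $e$ changes neither the paths in $G[\Lambda]$ nor the side trees of their unexposed vertices. By (20), the paths of length $j_1$ from $x$ satisfy $\sum\delta(P)\le\theta^{j_1}$. Together with (F2), this shows that $\Lambda$ is $A$-tame. ∎

## Appendix C. Comparison with the single-site dynamics – Proof of Lemma 7

In cases (A1) and (A2), let every rank and every $\Gamma_v$ be zero, and let gadgets be single vertices. In a rooted tree, put
$$X_v=1+\sum_{u\text{ child of }v}\Big(1+\sum_{w\text{ child of }u}\Gamma_w\Big).$$
In $\mathbb T$ this variable has all exponential moments, by Lemma 13.

**Path sums.** On a downward path $v_0,v_1,\dots$, let $X'_i$ be the value of $X_{v_i}$ after the subtree at $v_{i+1}$ is deleted. With terms beyond the end of the path omitted,
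$$\Gamma_{v_i}\le X_i'+\tfrac12\Gamma_{v_{i+1}},\qquad X_{v_i}\le X_i'+1+X_{i+1}'+\Gamma_{v_{i+2}}.$$
Hence $\sum X_{v_i}\le5\sum X_i'$. The $X'_i$ are independent copies of $X$ in the Mecke formula. So the expected number of paths of length $j$ from the root with $\sum X_v>\epsilon_1\log n$ is at most $d^j(\mathbb Ee^{15X/\epsilon_1})^{j+1}n^{-3}$.

For $h=\Theta(\epsilon\log n)$ with $\epsilon$ small, the following property thus fails with probability $O(n^{-2})$:

> All vertices of depth at most $2h+2$ have rank at most $h$, and all paths of length at most $2h$ from the root have $\sum X_v\le\epsilon_1\log n$.

It depends only on the first $3h+3$ levels, so Lemma 14 applies.

If $B(x,3\ell+3)$ is a tree, we treat the block $B(x,\ell)$ with root $x$ and $h=\ell$. Otherwise $B(x,\ell)$ lies in some $B_z$. We treat $B_z$ with root $z$ and $h=r_1+2r+3$, working in $G-e$ for a cycle edge $e$ at $z$. The cycle is then a downward path. In each case, let $B'$ be the union of the gadgets of all vertices of the block, and fix the spins outside $B'$.

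**Marginals.** For $u\in B'$ off the cycle, let $p_u$ now denote the root marginal of $B'_u$ with the edge to its parent removed. In case (A3) we claim that, for all colors $c,c'$,
$$1-p_u(c)\ge2(2k)^{-\Gamma_u},\qquad p_u([k]\setminus\{c,c'\})\ge k^{-1}\prod_{w\text{ child of }u}(2k)^{-\Gamma_w}.\tag{22}$$

It suffices to prove this after pinning all descendants outside the gadget of $u$. Each gadget vertex then has at least three colors not used by its pinned children. Choose two such colors $c_1,c_2\ne c$ at $u$. For each retained child $w$, one of $p_w(c_1),p_w(c_2)$ is at most $1/2$. By induction,
$$(1-p_w(c_1))(1-p_w(c_2))\ge(2k)^{-\Gamma_w}.$$
So one of the two colors has unnormalized weight at least $(2k)^{-\sum\Gamma_w/2}$ at $u$, while the total weight is at most $k$. This proves the first bound. The second follows by considering an available color outside $\{c,c'\}$.

**One level.** Let $D$ be the cycle or a single vertex off it. Fix all spins except those of $D$ and of the subtrees $B'_u$ hanging below it. Put $X_D=\sum_{v\in D}X_v$. Three facts hold.

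1. Every feasible configuration $\eta$ of $D$ has probability at least $e^{-CX_D}$.
2. If feasible $\eta,\eta'$ differ at one vertex, their conditional laws on the hanging subtrees dominate a common measure $\pi$ of mass $|\pi|\ge e^{-CX_D}$.
3. Single-site moves connect the feasible configurations of $D$.

For (A3), the first two facts follow from (22). The third holds because every proper coloring of the cycle is feasible and $k\ge4$. For (A1), all edge factors are within a constant ratio, and all three facts follow. For (A2), they follow by using the vacant spin, which always has conditional probability bounded below.

Let $F(\eta)=\mathbb E[f\mid\eta]$, and let $\eta,\eta'$ differ only at $v$. Integration against $\pi$ gives
$$|\pi|\,(F(\eta)-F(\eta'))^2\le3\operatorname{Var}(f\mid\eta)+3\operatorname{Var}(f\mid\eta')+3\int\big(f(\eta,\cdot)-f(\eta',\cdot)\big)^2d\pi.$$
The integral is at most $2\mathbb E[(Q_vf)^2\mid\eta]+2\mathbb E[(Q_vf)^2\mid\eta']$. Any two feasible configurations of $D$ are joined by at most $k^{|D|}$ moves, and the hanging subtrees are independent given $\sigma_D$. Therefore
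$$\operatorname{Var}f\le e^{C'X_D}\Big(\sum_{v\in D}\|Q_vf\|^2+\sum_u\|Q_{B'_u}f\|^2\Big).$$

Iterate this inequality down $B'$. The exponent accumulated at any vertex is at most $C'$ times the sum of $X$ over the cycle and over one downward path. This is at most $2C'\epsilon_1\log n$. Hence
$$Q_B\preceq Q_{B'}\preceq n^{2C'\epsilon_1}\sum_{v\in B'}Q_v.\qquad∎$$

## References

1. D. Achlioptas, A. Naor. The two possible values of the chromatic number of a random graph. *Ann. of Math.*, 2005.
2. V. L. Alev, L. C. Lau. Improved analysis of higher order random walks and applications. *STOC*, 2020.
3. N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. *SODA*, 2024.
4. I. Bezáková, A. Galanis, L. A. Goldberg, D. Štefankovič. Fast sampling via spectral independence beyond bounded-degree graphs. *ICALP*, 2022.
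5. G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 1957.
6. A. Blanca, R. Gheissari. Sampling from Potts on random graphs of unbounded degree via random-cluster dynamics. *Ann. Appl. Probab.*, 2023.
7. A. Blanca, R. Gheissari, H. Park, X. Zhang. Rapid mixing of Potts Glauber dynamics throughout uniqueness. arXiv:2610.42059.
8. M. Boban, X. Chen, W. Feng, H. Guo, J. Liu, K. Liu, X. Yang, X. Zhang. Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold. arXiv:2612.26738.
9. A.-S. Boudou, P. Caputo, P. Dai Pra, G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.*, 2006.
10. X. Chen, K. Liu. A spectral local-to-global principle for spin systems on graphs with girth at least five. arXiv:2608.25491.
11. Z. Chen, K. Liu, N. Mani, A. Moitra. Strong spatial mixing for colorings on trees and its algorithmic applications. *FOCS*, 2023.
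12. M. Dyer, A. Flaxman, A. Frieze, E. Vigoda. Randomly coloring sparse random graphs with fewer colors than the maximum degree. *Random Structures Algorithms*, 2006.
13. C. Efthymiou, W. Feng. On the mixing time of Glauber dynamics for the hard-core and related models on $G(n,d/n)$. *ICALP*, 2023.
14. C. Efthymiou, T. P. Hayes, D. Štefankovič, E. Vigoda. Sampling random colorings of sparse random graphs. *SODA*, 2018. arXiv:1707.03796.
15. A. Galanis, D. Štefankovič, X. Zhang. Simulated annealing and non-reconstruction for general spin systems on random regular graphs. arXiv:2612.35408.
16. A. Galanis, X. Zhang. Sampling colourings of $G(n,d/n)$ down to non-reconstruction. arXiv:2611.40185.
17. F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian, L. Zdeborová. Gibbs states and the set of solutions of random constraint satisfaction problems. *PNAS*, 2007.
18. Z. Li, K. Yang. Rapid mixing for sampling colorings of random graphs up to tree uniqueness threshold. arXiv:2610.25391.
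19. F. Martinelli, A. Sinclair, D. Weitz. Glauber dynamics on trees: boundary conditions and mixing time. *Comm. Math. Phys.*, 2004.
20. C. Mizgerd. The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings. arXiv:2612.51126.
21. E. Mossel, A. Sly. Gibbs rapidly samples colorings of $G(n,d/n)$. *Probab. Theory Related Fields*, 2010.
22. E. Mossel, A. Sly. Exact thresholds for Ising–Gibbs samplers on general graphs. *Ann. Probab.*, 2013.
23. L. Schiller. Glauber dynamics for antiferromagnetic spin systems on $G(n,d/n)$: rapid mixing up to uniqueness for colorings and beyond uniqueness for Potts and hard-core. arXiv:2611.12444.
24. Y. Watanabe, K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. *NeurIPS*, 2009.
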